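# Freezing the Optimal Flags Slows ADMM Down on Random Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a linear program, ADMM is a matrix recurrence steered by flags that mark the active constraints. Its slow stages are usually blamed on flags that are still wrong. We ask what happens if the optimal flags are supplied at the outset and never changed. We take $n$ variables and $m$ equations, with $m/n$ bounded away from 0 and 1, plant a half-normal solution on a random basis, and start from zero with unit penalty parameter. For every constraint matrix in general position, the frozen recurrence has relative mean square error $\Omega(k^{-1/2})$ after $k$ passes, for $k$ up to order $n^2$. For a Gaussian matrix, ordinary ADMM has error $O(1/k+1/n)$. The gap survives acceleration by averaging with preassigned weights. For $k$ up to order $n$, every matrix in general position then gives error $\Omega(1/k)$ with frozen flags and $\Omega(1/k^2)$ with free flags, and Gaussian matrices attain both orders for $k\le\sqrt n$. The lower bounds rest on a count of the eigenvalues near 1, averaged over the flags, which holds for every matrix.

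## 1 Introduction

We consider the alternating direction method of multipliers (ADMM) on the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$
where $A$ is $m\times n$ of rank $m<n$. Boley [3] wrote the method as a matrix recurrence whose matrix depends on a vector of flags, one for each inequality. He showed that the iterates can take long runs of constant steps before the flags are correct, and that they converge linearly afterwards. The rate was later expressed through principal angles [2, 6, 10]. For (1), the result reads as follows.

**Theorem 1** [2, 3, 6, 10]. Suppose (1) has a primal and dual nondegenerate optimal basis $B$. After finitely many passes the flags are those of $B$. From then on each pass multiplies the error norm by at most $\cos\theta$, where $\theta$ is the smallest angle between the null space of $A$ and the coordinate subspace of $B$.

A similar division into two stages is known for the primal-dual hybrid gradient method (PDHG) [12, 13]. On Gaussian programs with a planted solution, Xiong [17] bounds the two stages of restarted PDHG by $\tilde O(n^{2.5})$ and $O(\sqrt{mn}\log(1/\varepsilon))$ iterations. Xiong and Freund [18] show that level sets can give better bounds at moderate accuracy than the final rate does. Worst-case lower bounds, as in [1], use specially built matrices.

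This picture suggests that the passes spent on wrong flags are wasted. We test the suggestion by running the recurrence of [3] with the optimal flags from the first pass. Knowing $B$, one could of course solve a linear system directly. The purpose of the comparison is to find out what the flag changes contribute to the iteration.

They turn out to speed it up. The table gives the order of the relative mean square error after $k$ passes, in the planted model of section 2, with $m/n$ bounded away from 0 and 1.

| method | lower bound, every $A$ in general position | for $k$ up to order | upper bound, Gaussian $A$ |
|---|---|---|---|
| ADMM, optimal flags frozen | $k^{-1/2}$ | $n^2$ | $k^{-1/2}+n^{-1/2}$ |
| ADMM, free flags | $k^{-2}$ | $n$ | $k^{-1}+n^{-1}$ |
| best averaged scheme, frozen | $k^{-1}$ | $n$ | $k^{-1}+n^{-1/2}$ |
| best averaged scheme, free | $k^{-2}$ | $n$ | $k^{-2}+n^{-1}$ |

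Averaged schemes include over-relaxation, Halpern's iteration and restarts on a fixed schedule. They do not include methods with data-dependent weights, such as Anderson acceleration. We leave the exact order in the second row open, and we have not optimized the constants.

The lower bounds depend on how many eigenvalues lie near 1, so the dominant eigenvalue of Theorem 1 is not enough. The corresponding spectrum is known for Gaussian matrices [16] and has been observed for several structured frames [9]. In section 3 we show that no matrix has fewer such eigenvalues on average, up to a constant factor and rounding. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2 ADMM Iteration

Put $d=n-m$ and $\alpha=\min(m,d)/n$. The letter $C$ denotes positive constants depending only on a lower bound for $\alpha$. We say that $A$ is in *general position* if every $m$ of its columns are independent, and *Gaussian* if its entries are independent standard normal variables.

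We plant a solution in the manner of Todd [15]. Let $B$ be a uniformly random set of $m$ indices. Let the entries of $w^*$ be absolute values of independent standard normal variables, with $A$, $B$, $w^*$ independent. Let $E$ be the diagonal projector onto the coordinates in $B$, and set
$$F=I-E,\quad D=E-F,\quad x^*=Ew^*,\quad y^*=Fw^*,\quad b=Ax^*,\quad c=y^* .$$
For $A$ in general position, $x^*$ is the unique solution of (1), $y^*$ is the unique optimal dual slack, and $F$ holds the optimal flags.

Let $P=A^+A$ and $N=I-P$ be the orthogonal projectors onto the row space and the null space of $A$. Let $h=A^+b-Nc=Px^*-Ny^*$. We fix the penalty parameter at $\rho=1$ and carry the iteration of [3] in the single vector $s=z+u$.

**Algorithm 1: One Pass with Free Flags**

Start with $s$.

1. Set $z=\max\{0,s\}$ and $u=\min\{0,s\}$.
2. Set $x=N(z-u)+h$.

Result is $T(s)=x+u=Nz+Pu+h$.

**Algorithm 2: One Pass with the Optimal Flags Frozen**

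Start with $s$.

1. Set $z=Es$ and $u=Fs$.
2. Set $x=N(z-u)+h$.

Result is $x+u=Ls+h$, where $L=NE+PF=(N-F)D$.

Algorithm 1 is ordinary ADMM. In the variable $w=Ds$, Algorithm 2 is the recurrence of [3] with the fixed matrix $D(N-F)$. Both have the fixed point $s^*=x^*-y^*=Dw^*$. We always start at $s_0=0$. Since $\mathbb E\|s^*\|^2=n$, the relative mean square error is
$$\mathcal E_k=\mathbb E\|s_k-s^*\|^2/n .$$

**Lemma 2.** The symmetric matrix $H=E-N=P-F$ satisfies

a. $H^2=EPE+FNF$, which commutes with $D$,

b. $L^TL=LL^T=I-H^2$ and $(I-L)^T(I-L)=H^2$,

c. $h=Hw^*$.

**Proof:** Expanding $(P-F)^2$ gives (a), and expanding $(I-P-F)^2$ gives $(N-F)^2=I-H^2$. Then (b) follows from $L=(N-F)D$ and $I-L=HD$. Finally, $Hw^*=Px^*+Py^*-y^*=h$. ∎

So $L$ is normal, and the distances from its eigenvalues to 1 are the singular values of $H$.

To describe accelerations, let $R(s)$ be twice the result of a pass, minus $s$:
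$$R(s)=(N-P)|s|+2h\quad\text{(free)},\qquad R(s)=Us+2h\quad\text{(frozen)} .$$
Here $U=(N-P)D=2L-I$ is orthogonal. In both cases $R$ is nonexpansive and fixes $s^*$.

An *averaged scheme* takes $s_{k+1}$ to be a convex combination of $s_0,\dots,s_k,R(s_0),\dots,R(s_k)$. The weights may depend on $k$ and $A$, but not on $b$ or $c$. Plain ADMM is one such scheme. Another is Halpern's iteration
$$s_{k+1}=\frac{s_0+(k+1)R(s_k)}{k+2}. \tag{2}$$
By induction on $k$, every averaged scheme has $\|s_k-s^*\|\le\|s_0-s^*\|$, and its iterate $s_k$ is a $2k$-Lipschitz function of $h$.

## 3 Eigenvalues of the Matrix Recurrence

Let $\nu_B(\sigma)$ be the number of singular values of $H$ less than $\sigma$. Equivalently, it is the number of eigenvalues $\lambda$ of $D(N-F)$ with $|1-\lambda|<\sigma$. In this section $A$ is any fixed matrix of rank $m$. We bound the mean of $\nu_B$ by estimating one ratio of determinants from both sides.

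For an index set $S$ of any size, define $E,F,D,H$ as above with $S$ in place of $B$. Lemma 2(a) still holds. Fix $\tau>0$, put $\beta=\tau(1+\tau)$, and let
$$K=H+\tau(P-N)=\tfrac12\big[D+(1+2\tau)(P-N)\big].$$
Since $D^2=(P-N)^2=I$, direct multiplication gives
$$K^2=(1+2\tau)H^2+\tau^2I,\qquad DK+KD=2K^2-2\beta I. \tag{3}$$
Hence $K$ is invertible. Write $G=K^{-1}$, $Y=G^2$ and $p(S)=|\det K|$. The matrix $Y$ is positive definite, and block diagonal with respect to $S$ and its complement. For two sets of equal size, define
$$t=\frac{p(S')}{p(S)},\qquad \chi(S,S')=\frac{p(S)\,p(S')}{p(S\cap S')\,p(S\cup S')} .$$

**Lemma 3.** Let $X$ be the symmetric difference of $S$ and $S'$, with $|X|=2r$. Then
$$\chi=\frac{t}{\beta^{2r}\det Y_{XX}} .$$
If $X=\{i,j\}$, then also $t=\beta^2Y_{ii}Y_{jj}+G_{ij}^2$.

**Proof:** Multiplying the second identity in (3) by $G$ on both sides gives $DG+GD=2I-2\beta Y$. So the two diagonal blocks of $I-DG$ are those of $\beta Y$. For $i\in S$ and $j\notin S$, its $(i,j)$ and $(j,i)$ entries are $-G_{ij}$ and $G_{ij}$.

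Switching the flags on a set $Z$ subtracts $D_{ii}$ from $K_{ii}$ for each $i\in Z$. This multiplies $\det K$ by $\det(I-DG)_{ZZ}$. The choices $Z=X\cap S$ and $Z=X\setminus S$ give
$$p(S\cap S')\,p(S\cup S')=p(S)^2\beta^{2r}\det Y_{XX},$$
which is the first formula. The choice $Z=\{i,j\}$ gives the second. ∎

**Lemma 4.** Let $1\le r\le\min(m,d)/2$. Let $(B,B')$ be uniformly distributed over pairs of $m$-sets with $|B\setminus B'|=r$. Then
$$\mathbb E\log\chi(B,B')\le\frac{\sqrt2\,r^2}{\beta\sqrt{md}} .$$

**Proof:** Let $\phi_l$ be the mean of $\log p(S)$ over all sets of size $l$.

1. Let $|S|=l$, and form $S'$ by exchanging $i\in S$ for $j\notin S$. By Lemma 3, $\chi=1+G_{ij}^2/(\beta^2Y_{ii}Y_{jj})\ge1$. The inequality $\log\chi\le(\chi-1)/\sqrt\chi$ then gives
$$\sqrt t\,\log\chi\le\frac{G_{ij}^2}{\beta\sqrt{Y_{ii}Y_{jj}}} .$$

2. The squares of the entries in row $i$ of $G$ sum to $Y_{ii}$. So by Cauchy–Schwarz, with sums over $i\in S$ and $j\notin S$,
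$$\sum\frac{G_{ij}^2}{\sqrt{Y_{ii}Y_{jj}}}\le\Big(\sum\frac{G_{ij}^2}{Y_{ii}}\Big)^{1/2}\Big(\sum\frac{G_{ij}^2}{Y_{jj}}\Big)^{1/2}\le\sqrt{l(n-l)} .$$

3. Now take $S,i,j$ uniformly at random. Interchanging $S$ and $S'$ preserves their joint distribution, preserves $\chi$, and inverts $t$. Since $\sqrt t+1/\sqrt t\ge2$ and $\log\chi\ge0$,
$$2\phi_l-\phi_{l-1}-\phi_{l+1}=\mathbb E\log\chi\le\mathbb E\big[\sqrt t\,\log\chi\big]\le\frac1{\beta\sqrt{l(n-l)}} .$$

4. Multiply by $r-|l-m|$ and sum over $|l-m|<r$. The left side telescopes to $2\phi_m-\phi_{m-r}-\phi_{m+r}=\mathbb E\log\chi(B,B')$. The weights sum to $r^2$, and $l(n-l)\ge md/2$ throughout this range. ∎

**Lemma 5.** If $\sigma\ge\tau$ and $B,B'$ are $m$-sets with $|B\setminus B'|=r$, then
$$\big(\nu_B(\sigma)+\nu_{B'}(\sigma)\big)\log\frac\sigma\tau\ \ge\ 2r\log\frac{\sigma}{2\beta}-\log\chi(B,B') .$$

**Proof:** Use primes for the matrices of $B'$, and let $X$ be the symmetric difference. We have $G-G'=G(K'-K)G'$, where $K'-K$ is diagonal with entries $\pm1$ on $X$ and 0 elsewhere. So the product of the $2r$ nonzero singular values of $G-G'$ is
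$$(\det Y_{XX}\,\det Y'_{XX})^{1/2}=\frac1{\beta^{2r}\chi},$$
by Lemma 3 applied in both directions.

By (3), $\|G\|\le1/\tau$, and at most $\nu_B(\sigma)$ singular values of $G$ exceed $1/\sigma$. The corresponding statements hold for $G'$. Hence $\|G-G'\|\le2/\tau$, and by Weyl's inequality at most $\nu_B+\nu_{B'}$ singular values of $G-G'$ exceed $2/\sigma$. The same product is therefore at most $(2/\sigma)^{2r}(\sigma/\tau)^{\nu_B+\nu_{B'}}$. Now take logarithms. ∎

**Theorem 6.** For every $A$ of rank $m$ and every $0<\sigma\le1$,
$$\mathbb E\,\nu_B(\sigma)\ge\frac14\left\lfloor\min\Big\{\frac{\sigma\sqrt{md}}{10},\ \frac m2,\ \frac d2\Big\}\right\rfloor .$$
In particular,
$$\mathbb E\,\nu_B(\sigma)\ge\frac{\alpha\sigma n}{80}\qquad\text{for }\ \frac{10}{\alpha n}\le\sigma\le1. \tag{4}$$

**Proof:** Let $r$ be the integer part in the statement. We may assume $r\ge1$. Take $\tau=\sigma/8$, so that $\sigma/8\le\beta\le9\sigma/64$. Lemmas 4 and 5 give
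$$2\log8\cdot\mathbb E\,\nu_B(\sigma)\ge2r\log\frac{32}9-\frac{8\sqrt2}{10}\,r\ge1.4\,r .$$
Since $2\log8<4.2$, the first claim follows. In the range of (4), the minimum is at least $\alpha\sigma n/10\ge1$, and rounding down loses at most half. ∎

## 4 Convergence with Frozen Flags

**Theorem 7.** Let $A$ be any matrix in general position, and let the optimal flags be frozen.

a. Plain repetition of Algorithm 2 has $\mathcal E_k\ge\alpha/(680\sqrt k)$ for $1\le k\le(\alpha n)^2/200$.

b. Every averaged scheme has $\mathcal E_k\ge\alpha/(3840\,k)$ for $1\le k\le\alpha n/40$.

**Proof:** We have $s_k-s^*=-f(U)Dw^*$, where $f$ is a polynomial of degree at most $k$ whose coefficients are nonnegative and sum to 1. The entries of $w^*$ are independent with variance $1-2/\pi>1/3$. Hence $\mathcal E_k\ge\mathbb E\|f(U)\|_F^2/(3n)$.

In case (a), $f(U)=L^k$. With $\sigma=1/\sqrt{2k}$, Lemma 2 gives
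$$\|L^k\|_F^2=\operatorname{tr}(I-H^2)^k\ge(1-\sigma^2)^k\nu_B(\sigma)\ge\nu_B(\sigma)/2 .$$

In case (b), take $\sigma=1/(4k)$. Let $v$ be a unit eigenvector of $H$ with $\|Hv\|<\sigma$. Then $\|Uv-v\|<2\sigma$ by Lemma 2, so $\|f(U)v-v\|\le2k\sigma=1/2$. Thus $\|f(U)\|_F^2\ge\nu_B(\sigma)/4$.

In both cases (4) completes the proof. ∎

For Gaussian matrices we use the following standard facts. Let $A$ be Gaussian of size $m\times n$, let $t\ge0$, and let $g$ be a standard normal vector in $\mathbb R^n$. Each statement fails with probability at most $e^{-t^2/2}$.

- **(G1)** $\|A\|\le\sqrt m+\sqrt n+t$ [5].
- **(G2)** A given set of $l\le m$ columns has smallest singular value at least $\sqrt m-\sqrt l-t$ [5].
- **(G3)** For a given nonempty closed set $\Omega$ of unit vectors, $\min_{v\in\Omega}\|Av\|\ge\sqrt m-1-\omega-t$, where $\omega=\mathbb E\max_{v\in\Omega}g^Tv$ [8; see also 4].

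The null space of $A$ is distributed as the row space of a Gaussian $d\times n$ matrix. So the model is symmetric under the exchange of $(P,m,B,x^*)$ with $(N,d,B^c,y^*)$. We refer to this as duality.

**Lemma 8.** For Gaussian $A$ and frozen optimal flags, plain repetition has $\mathcal E_k\le C(k^{-1/2}+n^{-1/2})$, and scheme (2) has $\mathcal E_k\le C(k^{-1}+n^{-1/2})$.

**Proof:** By (G1), $\|A\|\le3\sqrt n$ except with probability $e^{-n/2}$. Let $6\sigma n\le j<m$. By (G2), the first $m-j$ columns in $B$ have smallest singular value at least $3\sigma\sqrt n$, except with probability $e^{-(j-6\sigma n)^2/(8n)}$.

When both events hold, the inequality $\|Pv\|\ge\|Av\|/\|A\|$ shows that $P_{BB}$ has at most $j$ eigenvalues below $\sigma^2$. Sum these tail bounds, and use duality for the other block of $H^2$. This gives
$$\mathbb E\,\nu_B(\sigma)\le12\sigma n+C\sqrt n\qquad(\sigma>0). \tag{5}$$

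Changing the signs of columns of $A$ shows that the mean of $f(U)^Tf(U)$ over $A$ is diagonal. So $n\mathcal E_k=\mathbb E\|f(U)\|_F^2$. For plain repetition, each singular value $\sigma$ of $H$ contributes at most $\eta(\sigma)=e^{-k\sigma^2}$ to this norm. For (2), $f(U)=(I+U+\dots+U^k)/(k+1)$, and the contribution is at most $\eta(\sigma)=\min\{1,(k\sigma)^{-2}\}$. Integrating (5) against $-d\eta$ gives $\mathcal E_k\le12\int_0^\infty\eta+C/\sqrt n$, which proves both bounds. ∎

## 5 Convergence with Free Flags

The frozen recurrence ignores the inequalities that are inactive at the solution. Some of these are nearly active, and they block the directions in which that recurrence is slow. The next lemma makes this precise. Put $\gamma=\alpha^2/3200$.

**Lemma 9.** Let $A$ be Gaussian and $0<a\le1$. Except with probability $3\exp(-\alpha^2a^2n/10^6)$, every vector $\Delta$ with
$$\|\Delta\|=a\sqrt n,\qquad\Delta\ge-x^*,\qquad y^{*T}\Delta\le\gamma a^3n \tag{6}$$
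satisfies $\|P\Delta\|\ge\gamma a^2\sqrt n$. The dual statement also holds.

**Proof:** We may assume $\alpha a\sqrt n\ge640$, since otherwise the probability bound exceeds 1. Let $\Omega$ be the set of vectors $\Delta/(a\sqrt n)$ with $\Delta$ as in (6). It is independent of $A$. When it is nonempty, we bound its width $\omega$ by Lagrange multipliers, a device also used in [4].

1. Put $\xi=\Delta/a$, $\theta=\sqrt{m/n}$ and $\lambda=20/(\alpha a)$. By (6),
$$g^T\xi\le\frac{\theta n}2+\lambda\gamma a^2n+\sum_i\ \max_{\zeta\ge-x_i^*/a}\Big[(g_i-\lambda y_i^*)\zeta-\frac\theta2\zeta^2\Big].$$
For $i\in B$ the maximum is $[g_i^2-(-g_i-\theta w_i^*/a)_+^2]/(2\theta)$. For $i\notin B$ it is $(g_i-\lambda w_i^*)_+^2/(2\theta)$. Write $J(t)=\mathbb E(g_1-t)_+^2$. Averaging over $g$ gives
$$\sqrt n\,\omega\le\sqrt{mn}+\frac{\alpha an}{160}+\frac\Sigma{2\theta},\qquad \Sigma=\sum_{i\notin B}J(\lambda w_i^*)-\sum_{i\in B}J(\theta w_i^*/a).$$

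2. On $[0,\infty)$, $J$ decreases from $1/2$ to 0, with $J(1)>0.075$ and $\int_0^\infty J<0.27$. The density of $w_i^*$ is below $0.8$, and $\Pr(w_i^*\le a)\ge0.68a$. Hence
$$\mathbb EJ(\lambda w_i^*)\le\frac1{4\lambda},\qquad \mathbb EJ(\theta w_i^*/a)\ge\frac a{20}.$$
So for each $B$, $\mathbb E\Sigma\le-3\alpha an/80$. By Hoeffding's inequality, $\Sigma\le-\alpha an/40$ except with probability $\exp(-\alpha^2a^2n/800)$. Since $\theta\le1$, we then have $\omega\le\sqrt m-\alpha a\sqrt n/160$.

3. Apply (G3) with $t=\alpha a\sqrt n/640\ge1$, and (G1) with $t=\sqrt n$. They give $\|Av\|\ge\alpha a\sqrt n/320$ on $\Omega$ and $\|A\|\le3\sqrt n$. Thus $\|Pv\|\ge\alpha a/960\ge\gamma a$ on $\Omega$. Each of the three failure probabilities is at most $\exp(-\alpha^2a^2n/10^6)$. ∎

**Lemma 10.** Let $A$ be Gaussian and $\kappa=\gamma/64$. There is a random variable $\delta\ge0$ with $\mathbb E\delta^2\le C/n$ such that
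$$\|T(s)-s\|\ge\frac{\kappa\|s-s^*\|^2}{\sqrt n}\qquad\text{whenever }\ \delta\sqrt n<\|s-s^*\|\le\|s^*\|. \tag{7}$$

**Proof:**

1. With $z,u$ as in Algorithm 1, put $\Delta_x=z-x^*$ and $\Delta_y=-u-y^*$. The error and the step are
$$e=s-s^*=\Delta_x-\Delta_y,\qquad T(s)-s=N\Delta_y-P\Delta_x .$$
By complementarity,
$$\Gamma:=-\Delta_x^T\Delta_y=y^{*T}\Delta_x+x^{*T}\Delta_y,$$
and both terms on the right are nonnegative. Hence $\|\Delta_x\|^2+\|\Delta_y\|^2\le\|e\|^2$. Splitting $\Delta_x^T\Delta_y$ along $P$ and $N$ now gives $\Gamma\le\|T(s)-s\|\,\|e\|$.

2. Suppose both conclusions of Lemma 9 hold for $a$, and $2a\sqrt n\le\|e\|\le4a\sqrt n$. If the inequality in (7) failed, then $\|T(s)-s\|<\gamma a^2\sqrt n/4$, and so $\Gamma\le\gamma a^3n$. One of $\Delta_x,\Delta_y$ has norm at least $a\sqrt n$, say $\Delta_x$ (the other case is dual). Shrinking it to norm $a\sqrt n$ gives a vector satisfying (6). Thus $\|T(s)-s\|\ge\|P\Delta_x\|\ge\gamma a^2\sqrt n$, a contradiction.

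3. Let $\delta$ be the supremum of $\|e\|/\sqrt n$ over all $s$ with $\|e\|\le\|s^*\|$ that violate the inequality, with $\delta=0$ if there are none. Let $0<\varepsilon\le2$. By step 2, $\delta\le\varepsilon$ provided that $\|s^*\|\le2\sqrt n$ and that both conclusions of Lemma 9 hold for all $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge\varepsilon/4$. A union bound gives
$$\Pr(\delta>\varepsilon)\le Ce^{-\varepsilon^2n/C}.$$
For $\varepsilon>2$ the same bound follows from $\delta\le\|s^*\|/\sqrt n$ and Gaussian concentration. Integrating gives $\mathbb E\delta^2\le C/n$. ∎

By the *restarted scheme* we mean (2) run in stages of $2,4,8,\dots$ passes, each stage taking the last iterate of the previous one as its $s_0$. It is an averaged scheme. Restarting under an error bound follows [1, 14].

**Theorem 11.** Let $A$ be Gaussian, let the flags be free, and let $k\ge1$.

a. Plain ADMM has $\mathcal E_k\le C(1/k+1/n)$.

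b. The restarted scheme has $\mathcal E_k\le C(1/k^2+1/n)$.

**Proof:** Write $\varepsilon_k=\|s_k-s^*\|/\sqrt n$.

(a) Since $T=(I+R)/2$ with $R$ nonexpansive,
$$\|T(s)-s^*\|^2+\|T(s)-s\|^2\le\|s-s^*\|^2 .$$
If $\varepsilon_k>\delta$, then (7) applies at every pass $j<k$ and gives $\varepsilon_{j+1}^2\le\varepsilon_j^2-\kappa^2\varepsilon_j^4$. This implies $\varepsilon_{j+1}^{-2}\ge\varepsilon_j^{-2}+\kappa^2$. So in all cases $\varepsilon_k^2\le\max\{\delta^2,1/(\kappa^2k)\}$, and we take expectations.

(b) Lieder [11] proved that (2) satisfies $\|R(s_j)-s_j\|\le2\|s_0-s^*\|/(j+1)$ for every nonexpansive $R$ with a fixed point $s^*$. Let $\eta_i$ be the value of $\varepsilon_k$ after stage $i$, with $\eta_0=\varepsilon_0$. If $\eta_i>\delta$, then $\eta_{i-1}>\delta$ too, and (7) gives $\kappa\eta_i^2\le2^{-i}\eta_{i-1}$. By induction,
$$\eta_i\le\max\{\delta,\,2^{-i}\Lambda\},\qquad\Lambda=\max\{\varepsilon_0,\,2/\kappa\}.$$
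After $k$ passes, the number $i$ of completed stages satisfies $2^i>k/4$, and $\varepsilon_k\le\eta_i$. Since $\mathbb E\Lambda^2\le C$, the claim follows. ∎

### A lower bound for every matrix

The exponent in Theorem 11(b) cannot be improved by changing the averaged scheme or the matrix. The proof combines Theorem 6 with the integration by parts behind the van Trees inequality [7].

**Theorem 12.** Let $A$ be any matrix in general position, and let $1\le k\le\alpha n/40$. Suppose $s_k=\Psi(h)$, where $\Psi$ is $2k$-Lipschitz and may depend on $A$ and $B$. Then
$$\mathcal E_k\ge\frac{\alpha^2}{10^7k^2}.$$
In particular, this holds for every averaged scheme with free flags.

**Proof:**

1. Fix $B$ and put $\sigma=1/(4k)$. Let $V$ be the span of the eigenvectors of $H$ whose eigenvalues have modulus below $\sigma$. Let $\Pi$ be its orthogonal projector and $q=\nu_B(\sigma)$ its dimension. We show that the mean square error given $B$ is at least $q^2/(96n)$, so we may assume $q\ge1$.

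   By Lemma 2(c), $\|s_k-s^*\|=\|e(w^*)\|$, where $e(w)=w-D\Psi(Hw)$. This map is Lipschitz. Wherever it is differentiable,
$$v^T(\nabla e)\,v\ge1-2k\sigma=\tfrac12\qquad\text{for all unit }v\in V. \tag{8}$$

2. One coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So we may write $w_i^*=\ell_ir_i$, where $\ell_i$ is uniform on $[0,1]$, $r_i$ is the length of a standard normal vector in $\mathbb R^3$, and all these variables are independent.

   Given $\ell$, the density of $w_i^*$ is proportional to $w^2e^{-w^2/(2\ell_i^2)}$ for $w>0$. Its negative logarithmic derivative is $\psi_i=(r_i-2/r_i)/\ell_i$. Given $\ell$, the $\psi_i$ are independent with mean 0 and variance $3/\ell_i^2$. The density vanishes at 0, so integration by parts gives
$$\mathbb E[e_j\psi_i\mid\ell]=\mathbb E[\partial_ie_j\mid\ell].$$

3. Put $a=q/(2n)$. Let $\Pi'$ project orthogonally onto the vectors of $V$ that vanish at every $i$ with $\ell_i\le a$. Its expected rank is at least $q-an=q/2$. By (8) and step 2,
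$$\mathbb E\,e^T\Pi'\psi=\mathbb E\operatorname{tr}(\Pi'\nabla e)\ge q/4 .$$
Also $\Pi'_{ii}\le\Pi_{ii}$, and $\Pi'_{ii}=0$ when $\ell_i\le a$. Hence
$$\mathbb E\|\Pi'\psi\|^2\le3\sum_i\Pi_{ii}\int_a^1\frac{d\ell}{\ell^2}\le\frac{3q}a=6n .$$
By Cauchy–Schwarz, $\mathbb E\|e\|^2\ge q^2/(96n)$.

4. Now average over $B$. By (4), $\mathbb Eq^2\ge(\mathbb Eq)^2\ge(\alpha n/(320k))^2$. Finally, $96\cdot320^2<10^7$. ∎

**Corollary 13.** Let $A$ be Gaussian and $C/\sqrt n\le\varepsilon\le1/2$, with $C$ large enough. With constants as in section 2, the number of passes needed to reach $\mathcal E_k\le\varepsilon^2$ is

a. for plain ADMM, $\Omega(\varepsilon^{-4})$ with the optimal flags frozen and $O(\varepsilon^{-2})$ with free flags,

b. for the best averaged scheme, $\Omega(\varepsilon^{-2})$ with the optimal flags frozen and $\Theta(\varepsilon^{-1})$ with free flags.

**Proof:** The upper bounds follow from Theorem 11. A Gaussian matrix is almost surely in general position, so Theorems 7 and 12 give the lower bounds when $k$ lies in their ranges. A value of $k$ beyond those ranges already satisfies the claimed bounds, because $n\ge\varepsilon^{-2}$. ∎

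## 6 Example

The effect can be followed by hand on a program with two variables:
$$\min\ x_2\quad\text{s.t.}\quad x_1-1000\,x_2=0.1,\quad x\ge0 .$$
Here $x^*=(0.1,0)$, $y^*=(0,1)$ and $s^*=(0.1,-1)$. The inequality $x_1\ge0$ is inactive at the solution, but only by a small margin.

With the optimal flags frozen, $H^2=I/(1+10^6)$. So Lemma 2 gives
$$\|s_k-s^*\|^2=1.01\,(1+10^{-6})^{-k}.$$
The iterates spiral around $s^*$ and need about $4.6$ million passes to come within $0.1$ of it.

With free flags, the first pass raises both flags, the first one wrongly. As long as $s_k\le0$, we have $s_{k+1}=Ps_k+h$. By induction,
$$s_k=kPx^*-Ny^*=\frac{(0.1k-1000,\ -100k-1)}{1+10^6},\qquad1\le k\le10^4 .$$
This is the constant step behavior described in [3]. It ends at $s_{10000}=(0,-1)$, where the error is exactly $0.1$, while the error of the frozen recurrence is still above $0.99$. Every later iterate has the optimal flags, so from then on the two iterations converge at the same rate. The ten thousand passes spent on a wrong flag have saved about $4.6$ million passes on the right ones.
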